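# ON THE THRESHOLD OF REPRESENTABILITY AND THE NUMBER OF GAUSSIAN CONDITIONAL INDEPENDENCE STRUCTURES

Claude

*Autonomous unpublished manuscript*

A collection of $m$ elementary conditional independence statements over $n$ variables is chosen uniformly at random, and $n$ tends to infinity. If $m\le\binom n2-n^{9/5}$ then, with probability tending to one, some regular Gaussian vector satisfies these statements and no others. If $m\ge\binom n2+n\log_2 n$ and the collection does not contain all statements, this probability tends to zero. The number of conditional independence structures of $n$ regular Gaussian variables is shown to be $2^{n^3/2+O(n^2\log n)}$. The number of forbidden minors over $n$ variables is much larger, namely $2^{n^3+O(n^{14/5})}$.

*Keywords:* conditional independence, regular Gaussian distribution, gaussoids, representability, sharp threshold, asymptotic enumeration, forbidden minors

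*AMS Subject Classification:* 62H05, 60C05, 05A16, 15A15

## 1. INTRODUCTION

Which collections of conditional independence (*CI*) statements can hold, to the exclusion of all others, in a regular Gaussian (*rG*) vector? Lněnička and Matúš [7] introduced gaussoids to study this question and answered it for four variables: 629 collections are representable, and 50 further gaussoids are not. For more variables, most known results are negative. There are 60 212 776 gaussoids over five variables [3], and their number grows doubly exponentially [4]. No finite list of axioms or of forbidden minors characterizes representability [15, 16], and the implication problem is as hard as the existential theory of the reals [2]. Representations have been constructed for special classes, such as those coming from graphs [7] or generated by two statements [1]. The number of representable collections over $n$ variables lies between $2^{\binom n2}$ and $2^{O(n^3)}$ by [4, Remark 3.11], and we are not aware of a determination of the order of its logarithm.

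This paper settles representability for almost all collections of a given size, when $n$ is large and the size lies outside a narrow window. A correlation matrix has $\binom n2$ free entries, and this count turns out to be typically the only obstruction. By Theorem 1, almost every collection of $m$ statements is representable if $m\le\binom n2-n^{9/5}$. Almost none is if $m\ge\binom n2+n\log_2n$, apart from the collection of all statements. By Theorem 2, the number of representable collections is $2^{n^3/2+O(n^2\log n)}$. For fixed $d$, imposing all valid properties of $n-d$ Gaussian variables leaves $2^{2^{d-1}n^3+O(n^{14/5})}$ collections. In particular, the number of minimal non-representable collections is roughly the square of the number of representable ones, see Corollary 3.

The main task is to solve the equations of the prescribed statements by a real matrix while violating each of the exponentially many remaining ones. Solutions are built by attaching the variables one at a time, see Section 3. Linear independence of the equations is controlled in Section 4 by a counting lemma for regression residuals from Section 2. Unwanted statements are excluded in Section 5, where the order of attachment is rearranged, as in the Tower of Hanoi, without leaving an irreducible component of the solution set. The enumeration is in Section 6.

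Several ideas come from earlier work. Theorem 1 is modelled on a conjecture of Nelson for matroids [12, Conjecture 4.1], and the comparison of a class with its forbidden minors on the fractal classes of [11]. No claim about matroids is made here. Representations by perturbing the identity matrix go back to [7] and were developed in [1]. Lemma 1 adapts Odlyzko's bound on the sign vectors in a subspace [13]. Independence of a sequential construction from its order is the key to a theorem of Lovász, Saks and Schrijver on orthogonal representations of graphs [8].

## 2. COUPLES AND RESIDUAL VECTORS

The notation follows [7], and unions are written by juxtaposition. Let $N=\{1,\dots,n\}$ and $\nu=\binom n2$. For $T\subseteq N$, the set $\mathcal R(T)$ consists of the *couples* $(ij|K)$, where $ij$ is a two-element subset of $T$ and $K\subseteq T\setminus ij$. The elements $i,j$ are the *ends* of the couple. Thus $|\mathcal R(N)|=\nu2^{n-2}$. Subsets of $\mathcal R(T)$ are *relations* over $T$.

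If an $rG$ vector indexed by $T$ has the covariance matrix $A$, its $CI$ statements form the relation
$$\langle\!\langle A\rangle\!\rangle=\{(ij|K)\in\mathcal R(T):\ \det A_{iK,jK}=0\},$$
see [7, Section 2]. Relations of this form, with $A$ real positive definite, are *representable*. The diagonal of $A$ can be assumed to consist of ones. Every representable relation $\mathcal L$ is weakly transitive [10], [7, Remark 1]:
$$\{(ik|K),(ik|jK)\}\subseteq\mathcal L\ \Longrightarrow\ (ij|K)\in\mathcal L\ \text{ or }\ (kj|K)\in\mathcal L. \tag{1}$$

Let $U_T$ be the set of complex symmetric matrices indexed by $T$ with unit diagonal and nonzero principal minors. For $A\in U_T$ put
$$f_{ij|K}(A)=a_{ij}-A_{i,K}A_K^{-1}A_{K,j}.$$
This conditional covariance vanishes exactly when $\det A_{iK,jK}$ does. The *residual vector* $u_{i|K}=u_{i|K}(A)\in\mathbb C^T$ has the coordinate $1$ at $i$, the coordinates $-A_K^{-1}A_{K,i}$ on $K$, and zeros elsewhere. In both definitions, a set $K$ not contained in $T$ is replaced by $K\cap T$. Differentiation in the direction of a symmetric matrix $Y$ gives
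$$df_{ij|K}(Y)=u_{i|K}^{\top}\,Y\,u_{j|K}. \tag{2}$$
For $u=u_{i|K}$ and $k\in T\setminus i$, the usual regression formulas read
$$\begin{aligned}
&u_k=0, &&(Au)_k=f_{ik|K}(A) &&\text{if }k\notin K,\\
&(Au)_k=0, &&u_k=-f_{ik|K\setminus k}(A)\,\frac{\det A_{K\setminus k}}{\det A_K} &&\text{if }k\in K.
\end{aligned} \tag{3}$$

Let $A$ be positive definite and $t=|T|$. A pair $(i,K)$ with $i\in T$ and $K\subseteq T\setminus i$ is *plain* if $(ik|K\setminus k)\notin\langle\!\langle A\rangle\!\rangle$ for all $k\in T\setminus i$. Among the $t2^{t-1}$ pairs, at most $4|\langle\!\langle A\rangle\!\rangle|$ are not plain.

**Lemma 1.** Let $i\in T$ and let $W\subseteq\mathbb C^T$ be a subspace of dimension at most $r$. At most $2^r$ plain pairs $(i,K)$ satisfy $u_{i|K}\in W$.

*Proof.* We use induction on the dimension. If there are at least two such pairs, choose two whose sets differ at an element $k$. By (3), the subspaces $\{u\in W:u_k=0\}$ and $\{u\in W:(Au)_k=0\}$ are both proper. Every vector $u_{i|K}\in W$ belongs to one of them. □

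**Lemma 2.** For $n\ge2$, at most $(n2^n)^{\nu}$ relations over $N$ are representable. Each of them, except $\mathcal R(N)$, omits at least $2^{n-2}$ couples.

*Proof.* By [14, Theorem 1.1], a sequence of polynomials in $\nu$ variables whose degrees sum to $D$ has at most $\binom{\nu+D}{\nu}$ zero patterns. Here there are $\nu2^{n-2}$ determinants of degree at most $n-1$. This gives the bound $\binom{n\nu2^{n-2}}{\nu}\le(en2^{n-2})^\nu$.

Suppose that row $i$ of $A$ has a nonzero off-diagonal entry. For every $K\subseteq N\setminus i$ some couple $(ik|K\setminus k)$ is outside $\langle\!\langle A\rangle\!\rangle$. Otherwise, by (3), $u_{i|K}$ would be the $i$th unit vector and all off-diagonal entries of row $i$ would vanish. Each couple arises in this way from at most two sets $K$. □

## 3. SHEETS OF SOLUTIONS

Fix a finite list $\Lambda$ of couples from $\mathcal R(N)$. Let $\Lambda_T$ be the sublist of its members with both ends in $T$; their conditioning sets need not be contained in $T$. Put
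$$X_T=\{A\in U_T:\ f_\sigma(A)=0\text{ for all }\sigma\in\Lambda_T\}.$$
A point of $X_T$ is *regular* if the differentials $df_\sigma$, $\sigma\in\Lambda_T$, are linearly independent there.

We use standard consequences of the implicit function theorem. Near a regular point, $X_T$ is a manifold whose tangent space is the common kernel of these differentials. Such a point lies on exactly one irreducible component of $X_T$, so a connected set of regular points is contained in one component. If the point is real, then the real points of $X_T$ in any small Euclidean neighbourhood of it are Zariski dense in that component.

**Definition 1.** A *sheet* over $T$ is an irreducible component $V$ of $X_T$ that has real regular points arbitrarily close to the identity matrix $I$. The relation $\langle\!\langle V\rangle\!\rangle$ consists of the couples $\sigma\in\mathcal R(T)$ for which $f_\sigma$ vanishes identically on $V$.

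Every sheet contains $I$, and its real regular points in any neighbourhood of $I$ are Zariski dense in it. Hence $\langle\!\langle V\rangle\!\rangle=\langle\!\langle A\rangle\!\rangle$ for suitable positive definite regular points $A\in V$ arbitrarily close to $I$. In particular, $\langle\!\langle V\rangle\!\rangle$ is representable. If $\Lambda_T$ is empty, then $U_T$ is the only sheet and its relation is empty. The sheet over a singleton $j$ is also denoted by $j$.

Let $V_1,\dots,V_q$ be sheets over disjoint sets $T_1,\dots,T_q$ with the union $T$. The block diagonal matrices with blocks from these sheets form an irreducible subset $V_1\oplus\dots\oplus V_q$ of $X_T$. The sheets are *compatible* if this subset contains a regular point.

**Lemma 3.**

(i) If $V_1,\dots,V_q$ are compatible, then exactly one component of $X_T$ contains $V_1\oplus\dots\oplus V_q$. It is a sheet, called their *join* $V_1\vee\dots\vee V_q$.

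(ii) Pairwise compatible sheets are compatible. Their join does not change when two of them are replaced by their own join.

(iii) A sheet $V$ over $T$ is compatible with $j\notin T$ if and only if, for some $A\in V$, the vectors $u_{i|K}(A)$ belonging to the members $(ij|K)$ of $\Lambda$ with $i\in T$ are linearly independent. If $V$ is compatible with every element of a set $T'$ disjoint from $T$, then it is compatible with every sheet over $T'$.

*Proof.* An irreducible set through a regular point lies in exactly one component. The regular points form a nonempty Zariski open subset of $V_1\oplus\dots\oplus V_q$, so they include real points arbitrarily close to $I$. This proves (i).

At a block diagonal matrix, $u_{i|K}$ is supported by the block of $i$ and depends only on that block. By (2), the differential of a couple with ends in $T_a$ and $T_b$ involves only the entries $Y_{T_a,T_b}$. Therefore regularity splits into one condition for each block and one for each pair of blocks. These conditions are Zariski open, and nonempty open subsets of an irreducible set intersect. Thus pairwise compatibility implies compatibility. The two joins in (ii) pass through a common regular point, and hence coincide.

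At $A\oplus I$, the differential of $(ij|K)$ with $i\in T$ and $j\in T'$ is $u_{i|K}(A)^\top Y_{T,j}$. For different $j$ these forms involve different entries. Since every sheet contains $I$, assertion (iii) follows. □

Sequences of distinct elements of $N$ are concatenated by juxtaposition. A one-term sequence $j$ is *admissible*, with $V(j)=j$. A longer sequence $\pi j$ is admissible if $\pi$ is admissible and $V(\pi)$ is compatible with $j$; then $V(\pi j)=V(\pi)\vee j$. Note that $V(\pi\rho)$ contains $V(\pi)\oplus I$.

The next lemma describes some small sheets explicitly. Let $Z=(z_1,\dots,z_q)$ be a sequence with $q\ge2$. Write the members of $\Lambda_Z$ as $\sigma_s=(x_sy_s|K_s)$, $1\le s\le r$, where $x_s$ precedes $y_s$ in $Z$. A *marking* of $Z$ is a sequence $H=(h_1,\dots,h_r)$ of distinct elements outside $Z$ such that
$$K_s\cap H=\{h_s\}\quad(1\le s\le r)\qquad\text{and}\qquad\Lambda_{HZ}=\Lambda_Z .$$

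**Lemma 4.** If $H$ is a marking of $Z$, then the sequence $HZ$ is admissible. If $(z_1z_2|K)\in\langle\!\langle V(HZ)\rangle\!\rangle$, then $K=K_s\cap HZ$ for some $\sigma_s$ with the ends $z_1,z_2$.

*Proof.* Put $p=1/(r+1)$ and $T_c=Hz_1\dots z_c$. For real $B\in U_Z$ in a small ball about $I$, define a matrix $A(B)$ over $HZ$ as follows. Its blocks on $Z$ and $H$ are $B$ and $I$. Its entry at $(h_s,x_s)$ is $p$, and its entry at $(h_s,y_s)$ is $f_{\sigma_s}(B)/p$. The remaining entries between $H$ and $Z$ vanish.

This matrix is positive definite. Since $h_s$ is uncorrelated with the rest of $K_s$, we have $f_{\sigma_s}(A(B))=0$. The derivative of $f_{\sigma_s}$ with respect to the entry $(h_{s'},y_{s'})$ is $-p$ for $s'=s$ and zero otherwise. Thus $A(B)$ is a regular point.

Let $A_c$ be the submatrix of $A(I)$ on $T_c$. We show by induction that $T_c$ is admissible and $A_c\in V(T_c)$. This is clear for $c=1$, because $\Lambda_{T_1}$ is empty. For $c\ge2$, multiply the off-diagonal entries in row and column $z_c$ of $A_c$ by a number from $[0,1]$. If $\sigma_s\in\Lambda_{T_c}$, then $x_s\ne z_c$, so the submatrix on which $f_{\sigma_s}$ depends is unchanged. We obtain a segment of regular points joining $A_{c-1}\oplus1$ to $A_c$, which proves the induction step. By connectedness, all matrices $A(B)$ belong to $V(HZ)$.

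Write $i=z_1$ and $j=z_2$, and suppose that $(ij|K)\in\langle\!\langle V(HZ)\rangle\!\rangle$. Consider the real matrices over $T_2$ with the block $I$ on $H$ and
$$a_{hi}=p,\qquad a_{hj}=w_h\quad(h\in H),\qquad a_{ij}=x.$$
Here $w_{h_s}=x/p$ whenever $\sigma_s$ has the ends $i,j$, while $x$ and the other $w_h$ are arbitrary small numbers. These matrices form a connected set of regular points that meets $U_{T_1}\oplus1$. So they belong to $V(T_2)$. Since $V(T_2)\oplus I\subseteq V(HZ)$, the expression $x-p\sum_{h\in K\cap H}w_h$ vanishes on all of them. This forces $K\cap H=\{h_s\}$ for some $\sigma_s$ with the ends $i,j$.

It follows that
$$0=f_{ij|K}(A(B))=f_{ij|K}(B)-f_{ij|K_s}(B)$$
for all $B$ in the ball. Given $k\in Z\setminus ij$, take $b_{ik}=b_{jk}=\varepsilon$ and all other off-diagonal entries zero. Then $f_{ij|K}(B)$ equals $-\varepsilon^2$ if $k\in K$ and zero otherwise, and the same holds for $K_s$. Hence $K\cap Z=K_s\cap Z$. □

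## 4. RANDOM LISTS OF COUPLES

From now on $n$ is large and $0\le\alpha\le1-2n^{-1/5}$. The list $\Lambda$ is random. Independently for each pair $ij$, it has a Poisson number of members with these ends, with the mean $\alpha$. Their conditioning sets are independent uniform subsets of $N\setminus ij$.

An event holds *with high probability* if it fails with probability at most $n^{-c\log\log n}$, for a constant $c>0$ and all large $n$. The estimates below are uniform in $\alpha$. Put
$$\lambda=\lfloor\ln n\rfloor,\qquad\ell_1=\lceil n^{0.42}\rceil,\qquad\ell_2=\lceil n^{0.9}\rceil .$$

A sequence $\pi$ of length $t$ is *sparse* if it is admissible and $|\langle\!\langle V(\pi)\rangle\!\rangle|\le2^{t-\sqrt t/2}$. This property depends only on $\Lambda_\pi$.

**Lemma 5.** There is an absolute constant $t_0$ with the following property. Let $\pi$ have length $t\ge t_0$ and let $j\notin\pi$. Condition on a list $\Lambda_\pi$ for which $\pi$ is sparse, and on the number $r$ of members of $\Lambda$ joining $j$ to $\pi$. If $r\le t-\sqrt t$, then $\pi j$ is sparse with probability at least $1-2^{-\sqrt t/3}$.

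*Proof.* Put $\gamma=2^{t-\sqrt t/2}$. Fix a positive definite regular point $A\in V(\pi)$ with $\langle\!\langle A\rangle\!\rangle=\langle\!\langle V(\pi)\rangle\!\rangle$. The $r$ members $(ij|K)$ give independent uniformly distributed pairs $(i,K\cap\pi)$. Let $u_1,\dots,u_r$ be their residual vectors at $A$, and let $W$ be the span of these vectors.

By Lemma 1, each $u_s$ falls into a given subspace of dimension at most $r$ with probability at most $2^{r-t+1}+4\gamma/(t2^{t-1})$. Hence, for any fixed $v\ne0$, the vectors $v,u_1,\dots,u_r$ are linearly dependent with probability at most
$$t2^{1-\sqrt t}+8\cdot2^{-\sqrt t/2}\le\theta:=9\cdot2^{-\sqrt t/2}.$$
Let $\kappa$ be the number of pairs $(i,K)$ that are not plain and satisfy $u_{i|K}\in W$. Its expectation is at most $4\gamma\theta$. By Markov's inequality, with probability at least $1-\theta-16(t+1)\theta\ge1-2^{-\sqrt t/3}$, the vectors $u_s$ are independent and $(t+1)\kappa\le\gamma/4$. Assume that this occurs.

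Then $\pi j$ is admissible, and $A\oplus1$ is a regular point of $V'=V(\pi j)$. By (2), the tangent space at this point contains every direction that changes only row and column $j$, by a vector annihilating $W$. Consequently,
$$(ij|K)\in\langle\!\langle V'\rangle\!\rangle\ \Longrightarrow\ u_{i|K}\in W. \tag{4}$$
By Lemma 1, at most $t2^r+\kappa$ couples of $\langle\!\langle V'\rangle\!\rangle$ have the end $j$.

Since $A\oplus1\in V'$, every other couple of $\langle\!\langle V'\rangle\!\rangle$ has the form $(ik|K)$ or $(ik|jK)$ with $(ik|K)\in\langle\!\langle A\rangle\!\rangle$. If both forms occur, then (1) and (4) put $u_{i|K}$ or $u_{k|K}$ into $W$. Neither $(i,K)$ nor $(k,K)$ is plain. Thus both forms occur for at most $t\kappa$ couples $(ik|K)$. Altogether,
$$|\langle\!\langle V'\rangle\!\rangle|\le\gamma+(t+1)\kappa+t2^{t-\sqrt t}\le\tfrac32\gamma\le2^{t+1-\sqrt{t+1}/2}$$
when $t_0$ is large. □

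**Corollary 1.** Let $\pi\rho$ be a fixed sequence, where $\pi$ has length $t\ge\ell_1$. Given a list $\Lambda_\pi$ for which $\pi$ is sparse, $\pi\rho$ fails to be sparse with probability at most $n\eta(t)$, where
$$\eta(t)=\exp(-tn^{-2/5}/2)+2^{-\sqrt t/3}.$$

*Proof.* The number $r$ in Lemma 5 is Poisson with the mean $\alpha t$, and $t-\sqrt t-\alpha t\ge tn^{-1/5}$. By the Chernoff bound, $r>t-\sqrt t$ has probability at most $\exp(-tn^{-2/5}/2)$. Append the terms of $\rho$ one by one, using that $\eta$ is decreasing. □

A *core* is a sequence of length $\ell_2$ whose last $\ell_2-\ell_1$ terms are consecutive integers in increasing order. There are at most $n^{\ell_1+1}$ cores.

**Lemma 6.** With high probability there exist $2\lambda+2$ disjoint sparse cores.

*Proof.* For each core reserve an interval of $\ell_2-\ell_1$ integers and $\ell_1$ groups of $\lfloor n^{0.47}\rfloor$ elements. All these sets can be taken disjoint. The first $\ell_1$ terms of the core are chosen successively, one from each group.

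Suppose that a sparse sequence $\pi$ of length $t<\ell_1$ has been chosen, and let $j$ belong to the next group. If $t<t_0$, accept $j$ when no member of $\Lambda$ joins it to $\pi$. This has probability at least $e^{-t_0}$, and it keeps $\Lambda_{\pi j}$ empty, so $\pi j$ is sparse. If $t\ge t_0$, accept $j$ when $\pi j$ is sparse. For large $t_0$, the central limit theorem shows that a Poisson variable with the mean at most $t$ is at most $t-\sqrt t$ with probability at least $1/10$. By Lemma 5, $j$ is then accepted with probability at least $1/20$.

These trials use members of $\Lambda$ not examined before, and they are independent for different $j$. Hence some element of the group is accepted, except with probability $\exp(-\Omega(n^{0.47}))$.

Finally, append the reserved interval. The members with an end in it have not been examined, so by Corollary 1 this step fails with probability at most $n\eta(\ell_1)=\exp(-\Omega(n^{0.02}))$. □

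**Lemma 7.** With high probability, every sequence $Z$ of two, three or four elements has a marking $H$ such that $HZ$ has length at most $\lambda$.

*Proof.* Put $\mu=\lfloor(\ln n)/4\rfloor$ and fix $Z$. The length $r$ of $\Lambda_Z$ is Poisson with the mean at most $6$. It exceeds $\mu$ with probability at most $6^{\mu+1}/(\mu+1)!=n^{-\Omega(\log\log n)}$.

Given $r\le\mu$, take $r$ disjoint subsets of $N\setminus Z$, each of size at least $n/\ln n$, and look for $h_s$ in the $s$th of them. A candidate must lie in $K_s$ and in no other $K_{s'}$. Moreover, no member of $\Lambda$ may join it to $Zh_1\dots h_{s-1}$. The candidates satisfy these conditions independently, with probability at least $2^{-\mu}e^{-\mu-4}\ge e^{-4}n^{-0.43}$. The construction therefore fails with probability at most $\exp(-\sqrt n)$. There are only $O(n^4)$ sequences $Z$. □

## 5. THE THRESHOLD OF REPRESENTABILITY

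The next lemma finds a single sheet over $N$ that contains the sheets of all short sequences. Lemma 4 can then be applied to every pair of ends at once.

**Lemma 8.** With high probability there is a sheet $V$ over $N$ that contains $V(\tau)\oplus I$ for every admissible sequence $\tau$ of length at most $\lambda$.

*Proof.* A *plan* consists of disjoint cores $D_0,\dots,D_{2\lambda+1}$ and a sequence $\tau=(\tau_1,\dots,\tau_s)$ with $s\le\lambda$. The number of plans is $\exp(O(n^{0.42}\ln^2n))$.

Each plan determines a game that does not depend on $\Lambda$. Sequences are viewed as stacks, with their last terms on top. The initial stacks are
$$D_0\rho,\ D_1,\ \dots,\ D_{2\lambda+1}, \tag{5}$$
where $\rho$ lists the remaining elements of $N$ in increasing order. At least $\lambda+1$ of the cores $D_1,\dots,D_{2\lambda+1}$ avoid $\tau$. Let $E_0,\dots,E_s$ be the first $s+1$ of them. A move lifts the top element of a stack and puts it on another stack. The game has two phases.

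1. The stacks other than $E_0,\dots,E_s$ are emptied, one after another. The element $\tau_c$ is put on $E_c$, and every element outside $\tau$ is put on $E_0$.
2. The elements $\tau_1,\dots,\tau_s$ are moved, in this order, to a new stack.

There are at most $2n$ moves. Call a stack *tall* if it begins with one of the cores $D_c$ in its entirety. At any moment, at most one nonempty stack is not tall. It is an initial segment of a core in the first phase, and of $\tau$ in the second. If such a stack $\pi$ is present while an element $j$ is lifted, then $\pi j$ is again an initial segment of that core or of $\tau$.

For a fixed plan, consider the $O(n^2)$ sequences $\pi j$, where $\pi$ is a tall stack occurring in the game and $j\notin\pi$. By Corollary 1, the probability that the core of $\pi$ is sparse while $\pi j$ is not admissible is at most $n\eta(\ell_2)\le\exp(-n^{0.44})$. This bound can be summed over all these sequences and all plans. Thus, with high probability, no such failure occurs and the cores of Lemma 6 exist. Fix these cores.

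Let $\tau$ be admissible, and play the corresponding game. Every tall stack is admissible, and its sheet is compatible with each element outside it. By Lemma 3(iii), this sheet is compatible with every sheet disjoint from it. A stack that is not tall is admissible as well, and its sheet is compatible with the lifted element.

Hence, whenever an element $j$ is lifted, $j$ and the sheets of the nonempty stacks are pairwise compatible. By Lemma 3(ii), their join equals the join of the sheets of the stacks before the move. It also equals the corresponding join after the move. So this join is the same throughout the game.

At the beginning, it is the join $V$ of the sheets of the stacks (5), which does not depend on $\tau$. At the end, one of the stacks is $\tau$. The sheets of the other stacks contain identity matrices, and therefore $V\supseteq V(\tau)\oplus I$. □

**Theorem 1.** Let $\mathcal L$ be chosen uniformly from the $m$-element subsets of $\mathcal R(N)$, and let $n$ be sufficiently large.

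(i) If $m\le\binom n2-n^{9/5}$, then $\mathcal L$ is representable, by matrices arbitrarily close to the identity, with probability at least $1-n^{-c\log\log n}$. Here $c>0$ is an absolute constant.

(ii) If $\binom n2+n\log_2n\le m<|\mathcal R(N)|$, then $\mathcal L$ is representable with probability at most $n^{-n^2/3}$.

*Proof.* (i) Take the random list $\Lambda$ with $\alpha=m/\nu\le1-2n^{-1/5}$. Assume the conclusions of Lemmas 7 and 8, and let $V$ be the sheet from Lemma 8. All members of $\Lambda$ belong to $\langle\!\langle V\rangle\!\rangle$. We show that no other couple does.

Let $(ij|K)\in\langle\!\langle V\rangle\!\rangle$. Let $Z$ be a sequence of at most four elements beginning with $i,j$, and let $H$ be its marking from Lemma 7. Since $V\supseteq V(HZ)\oplus I$, the couple $(ij|K\cap HZ)$ belongs to $\langle\!\langle V(HZ)\rangle\!\rangle$. By Lemma 4,
$$K\cap HZ=K'\cap HZ\quad\text{for some member }(ij|K')\text{ of }\Lambda. \tag{6}$$

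First take $Z=(i,j)$. We obtain a member $(ij|K')$ and its marking element $h\in K\cap K'$. This element lies in the conditioning set of no other member with the ends $i,j$. Suppose that $K$ and $K'$ differ at an element $k$, and apply (6) to $Z=(i,j,h,k)$. The resulting member contains $h$ in its conditioning set, so it is $(ij|K')$ again. But it agrees with $K$ at $k$, a contradiction. Hence $K=K'$.

Thus, with high probability, the set of members of $\Lambda$ equals $\langle\!\langle V\rangle\!\rangle$, and so it is representable arbitrarily close to $I$. The length of $\Lambda$ is Poisson with the mean $m$, and it equals $m$ with probability at least $1/(3n)$. Given this, the members are independent uniform couples, which are distinct with probability at least $1/2$. Given both events, their set is distributed as $\mathcal L$. The conditioning multiplies the probability of failure by at most $6n$.

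(ii) Put $R=\nu2^{n-2}$ and $m_0=\lceil\nu+n\log_2n\rceil$. By Lemma 2, we may assume $m\le R-2^{n-2}\le R-m_0$. Then
$$\binom Rm\ge\binom R{m_0}\ge(R/m_0)^{m_0}\ge2^{(n-3)m_0}.$$
By Lemma 2 again, the binary logarithm of the probability in question is at most
$$\nu(n+\log_2n)-(n-3)(\nu+n\log_2n)=-\bigl(\tfrac12-o(1)\bigr)n^2\log_2n. \qquad\square$$

**Remark 1.** Some representable relations have no representation near the identity [1, Example 7.3]. By Theorem 1(i), they are exceptional among the relations of any given size up to $\nu-n^{9/5}$. The behaviour inside the window between the two parts of Theorem 1 is not determined here.

## 6. ENUMERATION AND FORBIDDEN MINORS

For $C\subseteq D\subseteq N$, the relation
$$\{(ij|K)\in\mathcal R(N\setminus D):\ (ij|KC)\in\mathcal L\}$$
is a *minor* of $\mathcal L$ [9]. It corresponds to conditioning on $C$ and marginalizing over $D\setminus C$. Hence minors of representable relations are representable. A *forbidden minor* is a non-representable relation all of whose minors with $D\ne\emptyset$ are representable.

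Let $g_d(n)$ be the number of relations over $N$ all of whose minors over $n-d$ elements are representable. These are the relations that obey all valid properties of $n-d$ regular Gaussian variables, under every additional conditioning. In particular, $g_0(n)$ counts the representable relations, and $g_1(n)-g_0(n)$ counts the forbidden minors. By [7], $g_0(4)=629$ and $g_1(4)=679$.

**Corollary 2.** Fix $d\ge0$ and choose $\mathcal L$ uniformly from the $m$-element subsets of $\mathcal R(N)$.

(i) If $m\le2^d(\nu-2n^{9/5})$, then with high probability all its minors over $n-d$ elements are representable.

(ii) If $2^d(\nu+2n^{9/5})\le m\le n^3$, then with high probability none of them is.

*Proof.* Fix $C\subseteq D$ with $|D|=d$, and put $\nu'=\binom{n-d}2$. Given its size, the minor is uniformly distributed. The size is hypergeometric with the mean $m\nu'/(2^d\nu)$. By Hoeffding's inequality [6], it differs from the mean by more than $n^{9/5}/2$ with probability at most $2\exp(-n^{18/5}/(2m))$. Otherwise it is at most $\nu'-n^{9/5}$ in case (i), and between $\nu'+n^{9/5}$ and $n^3$ in case (ii). Apply Theorem 1 to each of the $2^d\binom nd$ minors. □

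**Theorem 2.** As $n\to\infty$,
$$\log_2g_0(n)=\tfrac12n^3+O(n^2\log n),$$
and, for every fixed $d\ge1$,
$$\log_2g_d(n)=2^{d-1}n^3+O(n^{14/5}).$$

*Proof.* For the upper bounds we use Shearer's product theorem [5]. It states that if each element of a finite set lies in at least $k$ of the subsets $S_1,\dots,S_q$, then every family $\mathcal F$ of subsets satisfies
$$|\mathcal F|^k\le\prod_a|\{F\cap S_a:F\in\mathcal F\}|.$$
For $C\subseteq D$ with $|D|=d$, take the set of couples $(ij|K)$ with $i,j\notin D$ and $K\cap D=C$. The intersection of a relation with this set is a copy of its minor. Each couple lies in $\binom{n-2}d$ of these $2^d\binom nd$ sets. Lemma 2 gives
$$\log_2g_d(n)\le2^d\,\frac{\binom nd}{\binom{n-2}d}\binom{n-d}2(n+\log_2n)=2^d\nu(n+\log_2n).$$

For the lower bounds put $m=\lfloor2^d(\nu-2n^{9/5})\rfloor$. By Corollary 2,
$$g_d(n)\ge\frac12\binom{\nu2^{n-2}}m\ge2^{(n-2-d)m-1}.$$
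This proves the second assertion.

The smaller error term for $d=0$ comes from a direct construction. Let $H\subseteq N$ have $\lceil\log_2n\rceil$ elements, and put $P=N\setminus H$. Encode the residues modulo $n$ by distinct subsets of $H$. For distinct $i,j\in P$, let $H_{ij}$ be the code of $i+j$, so that $H_{ij}\ne H_{ik}$ for $j\ne k$. For each such pair choose any $K_{ij}\subseteq N\setminus ij$ with $K_{ij}\cap H=H_{ij}$. With $p=|P|$, the number of choices is
$$2^{\binom p2(p-2)}=2^{n^3/2-O(n^2\log n)}.$$
It suffices to construct, for each choice, a representable relation from which the choice can be recovered.

Put $A_H=I$ and $a_{hi}=\varepsilon x_{hi}$ for $h\in H$ and $i\in P$, where the $x_{hi}$ are algebraically independent real numbers. At the identity, $df_{ij|K}(Y)=Y_{ij}$. So the equations $f_{ij|K_{ij}}(A)=0$ determine the remaining off-diagonal entries as real analytic functions of small $\varepsilon$ that vanish at zero. The equations show first that these entries are $O(\varepsilon^2)$, and then that
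$$a_{ij}=\varepsilon^2\sum_{h\in H_{ij}}x_{hi}x_{hj}+O(\varepsilon^3).$$

Fix $ij$. The conditional covariance matrix of $P$ given $H_{ij}$ is $I+O(\varepsilon^2)$. For $k\in P\setminus ij$, its entry at $(i,k)$ is $\varepsilon^2c_{ik}+O(\varepsilon^3)$, where
$$c_{ik}=\sum_{h\in H_{ik}}x_{hi}x_{hk}-\sum_{h\in H_{ij}}x_{hi}x_{hk},$$
and similarly at $(j,k)$. Hence, for $K\cap H=H_{ij}$,
$$f_{ij|K}(A)=f_{ij|H_{ij}}(A)-\varepsilon^4\sum_{k\in K\cap P}c_{ik}c_{jk}+O(\varepsilon^5).$$
The products $c_{ik}c_{jk}$ are nonzero polynomials in the $x$'s, and for different $k$ they have no monomial in common. Their subset sums are therefore distinct. For small $\varepsilon\ne0$, the matrix $A$ is positive definite, and $K_{ij}$ is the only set $K$ with $K\cap H=H_{ij}$ and $(ij|K)\in\langle\!\langle A\rangle\!\rangle$. Thus $\langle\!\langle A\rangle\!\rangle$ determines the choice. □

**Corollary 3.** The number of forbidden minors over $N$ is $2^{n^3+O(n^{14/5})}=g_0(n)^{2+o(1)}$. If
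$$\nu+n\log_2n\le m\le2\nu-4n^{9/5},$$
then a uniformly chosen $m$-element relation is a forbidden minor with high probability.

*Proof.* The first assertion follows from Theorem 2 with $d=0$ and $d=1$. The second combines Theorem 1(ii) with Corollary 2(i) for $d=1$. □

**Remark 2.** The estimates of Theorem 2 and Corollary 3 also hold for isomorphism classes, because $\log n!=O(n\log n)$. Any encoding of all $CI$ structures of $n$ regular Gaussian variables needs $(\frac12-o(1))n^3$ bits in the worst case. Graphs on these variables with boundedly many types of edges carry only $O(n^2)$ bits, whatever separation criterion is used to read them.
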